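\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\len}{\operatorname{len}}

\title{Signature Reconstruction in Hidden Dimension Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The usual ways of recovering signature features from a controlled differential equation need a hidden dimension that grows with the order of the features. We show that no growth is needed for approximation in mean. For any random continuous path of bounded variation in $\bR^d$ and any $1\le p<\infty$, every $p$-integrable real function of the signature is an $L^p$-limit of terminal coordinates of smooth controlled equations in the plane. Each approximation uses a single trajectory. Dimension one fails, whatever the readout, already for a second order signature coordinate of an explicit random path. For Brownian motion in $\bR^d$, $d\ge2$, the smallest sufficient dimension is exactly $d$. For bounded variation inputs we deduce that one untrained planar equation, with Gaussian vector fields of squared exponential covariance, almost surely recovers every signature feature by linear regression over its initial values, uniformly on compact sets of paths of bounded length. The same holds for independent copies of the depth one randomized signature of dimension $256$, for every $d$ and every non-affine, real analytic, Lipschitz activation.
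\end{abstract}

\tableofcontents

\section{Introduction}

A controlled differential equation (CDE)
\begin{equation}\label{eq:CDE}
Y_t=y+\sum_{i=1}^d\int_0^t V_i(Y_s)\,dX^i_s
\end{equation}
reads an input path $X:[0,T]\to\bR^d$ and keeps what it has read in a state $Y_t\in\bR^N$. The \emph{hidden dimension} $N$ is the size of this memory. We ask how large $N$ must be if the terminal values $Y_T$ are to reproduce the signature of $X$, or arbitrary functions of it.

Gl\"uckstad, Mu\c{c}a Cirone and Teichmann \cite{GMT} ask whether the solutions of one fixed equation, over all initial values, form an exhaustive set of features, and in particular whether their linear combinations approximate the signature. The question goes back to \cite[Theorem 2.13]{AGTZ}, where a positive answer is asserted for the random fields $V_i=\sigma(A_i\,\cdot+b_i)$. The argument there needs all iterated vector fields $V_{w_1}\cdots V_{w_m}$ to be linearly independent. As explained in \cite{GMT}, polynomial identities of vector fields rule this out in every finite dimension. The reconstruction obtained in \cite{GMT}, for exponential fields of depth two, reaches order $m$ when $N\ge m-1$. The hidden dimension also grows with the accuracy, or with the length of the data, in the universality theorems for neural CDEs \cite{KMFL}, neural rough equations \cite{Hoglund}, randomized signatures \cite{CGGOT,BGW} and structured linear CDEs \cite{Walker}.

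We find that, for approximation in mean, the order of the signature plays no role. The regularity of the input does. Section \ref{sec:rec} establishes the following, with $1\le p<\infty$.
\begin{itemize}
\item \emph{For bounded variation inputs the threshold is two.} For every $d$ and every law of $X$, each $L^p$ function of the signature with values in $\bR^2$ is an $L^p$-limit of terminal values of planar CDEs (Theorem \ref{thm:main}). The vector fields depend on the target and on the law. For $d\ge2$ there is a law for which no scalar CDE, with any measurable readout, approximates $\int X^1dX^2$ (Theorem \ref{thm:scalar}).
\item \emph{For Brownian inputs in $\bR^d$, $d\ge2$, the threshold is $d$.} All $L^p$ functionals can be approximated when $N\ge d$. When $N<d$, the best equation and readout explain exactly the fraction $N/d$ of the variance of $|B_T|^2$ (Theorem \ref{thm:BM}). In contrast, $N=2$ suffices for time-augmented inputs of finite $q$-variation with $q<2$, such as fractional Brownian motion with Hurst parameter above $1/2$ (Theorem \ref{thm:Young}).
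\end{itemize}

We then return to untrained equations with bounded variation inputs. If the $V_i$ are Gaussian fields on $\bR^2$ with squared exponential covariance, both questions of \cite{GMT} almost surely have a positive answer, even when the initial values are confined to an arbitrary open set (Theorem \ref{thm:Gauss}). For the fields $\sigma(A_i\,\cdot+b_i)$, with $\sigma$ non-affine, real analytic and Lipschitz, dimension $256$ suffices for every $d$ provided that the weights are allowed to vary (Theorem \ref{thm:neural}). We do not settle the assertion of \cite{AGTZ} for a single frozen network of this form. Finally, on Lie groups of dimension at least two we recover all orders from the rescaled solutions used in \cite[Theorem 4.2]{GMT}, under a differential independence condition which can be met in each such dimension (Theorem \ref{thm:Lie}).

The construction, given in Section \ref{sec:enc}, uses no Taylor expansion. We first merge the $d$ channels into one planar path. We then puncture the plane on a fine lattice. The homotopy class of the path in the punctured plane is a word in a free group, and this word determines the signature approximately. Storing the word costs no dimension, because the universal cover of the punctured plane is again a plane. A change of coordinates finally moves each cell of the cover close to the desired output.

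Several ingredients have antecedents. Merging channels by orthogonal carriers is standard in communication engineering. Describing a path by the small cells it visits underlies the signature inversion arguments of \cite{LQ,Geng}. Quantizing an input and memorizing a table is the method of \cite{Park} for the minimal width of feedforward networks in $L^p$. In Theorem \ref{thm:neural}, the use of Kronecker's theorem follows \cite{Bosh,Yar}, and products are simulated by finite differences as in \cite{LLPS,KL}.

\section{Setting}

\subsection{Inputs and signatures}

All input paths are continuous and start at $0$. We write $\len X$ for the length of $X$. For a word $w=(w_1,\dots,w_m)$ and a path of bounded variation, put
$$S^w(X)=\int_{0<t_1<\dots<t_m<T}dX^{w_1}_{t_1}\cdots dX^{w_m}_{t_m}.$$
The signature $S(X)$ is the family of all these numbers, regarded as a point of a countable product of lines. Its truncation at order $n$ is $S^{\le n}(X)$, and $\one$ is the signature of the constant path. By \cite{HL}, the terminal value of \eqref{eq:CDE} depends on $X$ only through $S(X)$. Functions of the signature are thus the natural class of targets.

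We denote the solution of \eqref{eq:CDE} by $Y^{V,y}$ and abbreviate $Y^V=Y^{V,0}$. Let $\cV_N$ be the set of $d$-tuples of smooth, compactly supported vector fields on $\bR^N$. Integrals are taken in the sense of Stieltjes for bounded variation inputs, of Young for inputs of finite $q$-variation with $q<2$, and of Stratonovich for Brownian motion. In all three cases the ordinary chain rule and local uniqueness hold \cite{FV}.

\subsection{Stability}

The following facts are standard; see \cite[Chapter 3]{FV} for the underlying estimates.

\begin{lemma}\label{lem:stab}
Let $V$ be smooth, and suppose that for each $L$ the trajectories $Y^{V,y}$ with $\len X\le L$ stay in a bounded set.
\begin{enumerate}
\item[(i)] On $\{\len X\le L\}$, the map $X\mapsto Y_T^{V,y}$ is continuous for the uniform norm. Its value does not change if $X$ is reparametrized, or if a segment followed by its reversal is erased.
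\item[(ii)] If locally Lipschitz fields $V^n$ converge to $V$ locally uniformly, then $Y_T^{V^n,y}\to Y_T^{V,y}$ uniformly on $\{\len X\le L\}$.
\item[(iii)] Suppose that $V$ is jointly real analytic in the state and in a Euclidean parameter $a$, and has linear growth locally uniformly in $a$. Then $(a,y)\mapsto\int Y_T^{V,y}\,d\mu$ is real analytic for every finite signed measure $\mu$ on $\{\len X\le L\}$.
\end{enumerate}
\end{lemma}

The continuity in (i) follows from integration by parts and Gronwall's inequality, and (ii) from Gronwall's inequality. For (iii), extend $V$ holomorphically near a compact set containing all the trajectories. The solutions then extend, boundedly and holomorphically, to a complex neighbourhood of $(a,y)$ that does not depend on $X$. Part (i) applies in particular to $S^{\le n}$.

\subsection{Exhaustive families}

\begin{defin}
A family $\mathcal F$ of real functionals of bounded variation paths is \emph{exhaustive} if the following holds for every set $K$ of paths that has bounded length and is compact in the uniform norm. The members of $\mathcal F$ are continuous on $K$, and every continuous function on $K$ that depends only on the signature is a uniform limit of linear combinations of $1$ and members of $\mathcal F$.
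\end{defin}

Sets that are compact in $1$-variation are among these $K$. The span of the $S^w$ and $1$ is an algebra. By the Stone--Weierstrass and Hahn--Banach theorems, a family of continuous functionals is therefore exhaustive as soon as, for each $K$ and each finite signed measure $\mu$ on $K$,
\begin{equation}\label{eq:dual}
\mu\text{ annihilates $1$ and }\mathcal F\quad\Longrightarrow\quad \int S^w\,d\mu=0\ \text{ for every nonempty word }w .
\end{equation}

\section{Encoding paths in the plane}\label{sec:enc}

\subsection{Merging the channels}

Let $\chi_1,\dots,\chi_d$ be smooth, $2\pi$-periodic and linearly independent. Choose $\chi_1^*,\dots,\chi_d^*$ in their span so that $\chi_j^*\chi_i$ has mean $\delta_{ij}$. For $c\in\bR^d$ let $Z^c=(Z^1,Z^2)$ solve the planar CDE
\begin{equation}\label{eq:mux}
dZ^1=c\cdot dX,\qquad dZ^2=\sum_{i=1}^d\chi_i(Z^1)\,dX^i,\qquad Z_0=0 .
\end{equation}
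Conversely, any planar path $Z$ of bounded variation defines a path $D(Z)$ in $\bR^d$ by
$$D(Z)^j_t=\int_0^t\chi_j^*(Z^1_s)\,dZ^2_s .$$

\begin{lemma}\label{lem:mux}
Let $X$ be a random path of bounded variation. For almost every $c\in\bR^d$, almost surely $S^w(D(Z^{Mc}))\to S^w(X)$ for all $w$ as $M\to\infty$.
\end{lemma}

\begin{proof}
Write $dX=\tau\,|dX|$, with $\tau$ the unit tangent. For a fixed unit vector $\tau$, the set $\{c:c\cdot\tau=0\}$ is null. By Fubini's theorem, for almost every $c$ we almost surely have $c\cdot\tau\ne0$ outside a set of $|dX|$-measure zero. Fix such a $c$ and such a path, and put $x=c\cdot X$. Then $|dX|$ is absolutely continuous with respect to $|dx|$.

By Banach's indicatrix formula, the image of $|dx|$ under $x$ has a Lebesgue density. Hence so does the image of $1_{[0,t]}\,dX^i$. The Riemann--Lebesgue lemma for periodic functions now gives, for every $t$,
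$$D(Z^{Mc})^j_t=\sum_{i=1}^d\int_0^t(\chi_j^*\chi_i)(Mx_s)\,dX_s^i\longrightarrow X^j_t .$$
The variation measures of these paths are bounded by a constant times $|dX|$. Their lengths are therefore bounded and the convergence is uniform. Apply Lemma \ref{lem:stab}(i).
\end{proof}

When $N>2$ we regard planar paths as paths in $\bR^N$ by appending zero coordinates.

\subsection{Lattice words}

Fix $N\ge2$, a mesh $h>0$ and a shift $\theta\in(0,1)^N$. The hyperplanes $\{z^k=h(\theta_k+n)\}$, $n\in\bZ$, are called \emph{walls}. They cut $\bR^N$ into open cubes, called \emph{cells}, each of which contains exactly one point of $h\bZ^N$. Let $\Omega$ be the set of points that lie on at most one wall. For $N=2$ it is the plane punctured at a lattice.

Let $\bF$ be the free group on $\gamma_1,\dots,\gamma_N$. For $g\in\bF$, let $\lambda(g)$ be the polygon from $0$ that takes a step $\pm he_k$ for each successive letter $\gamma_k^{\pm1}$ of the reduced word $g$. Let $Q_g$ be a copy of the cell containing the endpoint of $\lambda(g)$. Glue $Q_g$ to $Q_{g\gamma_k}$ along their common open facet, for all $g$ and $k$. This gives a manifold $\widetilde\Omega$ with a covering map $\widetilde\Omega\to\Omega$. Its cells are arranged like the vertices of the Cayley tree of $\bF$, so each facet separates $\widetilde\Omega$.

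\begin{defin}[Lattice word]
A path $Z$ from $0$ is \emph{admissible} if it stays in $\Omega$ and ends in a cell. Its lift $\widetilde Z$ from $0\in Q_1$ then ends in some $Q_g$. We call $g=g(Z)$ the \emph{lattice word} of $Z$.
\end{defin}

The admissible paths form an open set in the uniform norm, on which $g(Z)$ is locally constant. In particular $g(Z)$ is measurable.

\begin{prop}\label{prop:word}
Let $X$ be a random path of bounded variation, $N\ge2$, $1\le p<\infty$ and $\eps>0$. Let $\Phi$ be a Borel map into a Euclidean space, with $\Phi(\one)=0$ and $\Phi(S(X))\in L^p$. For any choice of the $\chi_i$ there are $c,h,\theta$ and a bounded map $f$ on $\bF$ with $f(1)=0$, such that $Z^c$ is almost surely admissible and
$$\|f(g(Z^c))-\Phi(S(X))\|_{L^p}<\eps .$$
\end{prop}

\begin{proof}
Bounded continuous functions of finitely many coordinates are dense in $L^p$ of the measure $\operatorname{Law}(S(X))+\delta_{\one}$. After subtracting a small constant, we may thus assume that $\Phi(S(X))=\phi(S^{\le n}(X))$, with $\phi$ bounded, continuous and zero at the trivial signature.

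Put $\Psi(Z)=\phi(S^{\le n}(D(Z)))$. By Lemma \ref{lem:mux} we can choose $c$ so that $\Psi(Z^c)$ is within $\eps/2$ of the target in $L^p$. The pair consisting of $Z^1$ and the running truncated signature of $D(Z)$ solves a triangular CDE driven by $Z$. Hence $\Psi$ has the properties listed in Lemma \ref{lem:stab}(i). Define $f(g)=\Psi(\lambda(g))$. This map is bounded and $f(1)=0$.

Fix a path $Z$ of bounded variation, and let $\theta$ be uniformly distributed. The projections of $Z$ to the coordinate planes have zero area, so $Z$ is admissible for almost every $\theta$. Let $n_h$ be the number of times at which $Z$ lies on a wall. The indicatrix formula gives
\begin{equation}\label{eq:cross}
\bE_\theta[h\,n_h]\le\sum_{k=1}^N\len Z^k .
\end{equation}
So for almost every $\theta$ the path visits a finite sequence of cells, in which consecutive cells are equal or share a facet. Let $Z^{(h)}$ be the polygon through their lattice points. It has length at most $hn_h$, and it can be parametrized to stay within $2\sqrt N h$ of $Z$. Erasing its backtracks leaves $\lambda(g(Z))$, so that $f(g(Z))=\Psi(Z^{(h)})$.

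By \eqref{eq:cross} and Markov's inequality, the lengths of $Z^{(h)}$ are bounded in probability as $h\to0$. The continuity of $\Psi$ then gives $\bE_\theta|f(g(Z))-\Psi(Z)|^p\to0$. Take $Z=Z^c$ and integrate over $X$. By dominated convergence and Fubini's theorem, there are deterministic $h$ and $\theta$ with the required properties.
\end{proof}

\subsection{Storing the word in the hidden state}

\begin{prop}\label{prop:store}
Let $N\ge2$, and let $X$ be a random input of any of the three kinds considered. Let $Z=Y^W$, where the fields $W_i$ on $\bR^N$ are smooth and bounded with bounded derivatives. Suppose that $Z$ is almost surely admissible. Then for every bounded $f:\bF\to\bR^N$ with $f(1)=0$ and every $1\le p<\infty$, the variable $f(g(Z))$ lies in the $L^p$-closure of $\{Y^V_T:V\in\cV_N\}$.
\end{prop}

\begin{proof}
Fix $\eta>0$ and $R>\sup|f|$, and let $B_R$ be the open ball of radius $R$ about $0$. Let $\widetilde\Omega_n$ consist of the cells $Q_g$ with word length $|g|\le n$ and the facets between them. These open sets exhaust $\widetilde\Omega$. We can therefore choose $n$, a compact set $C\subset\widetilde\Omega_n$ and compact sets $C_g\subset Q_g$, $|g|\le n$, such that the event
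$$E=\Big\{\widetilde Z\text{ stays in }C\text{ and ends in }\bigcup\nolimits_{|g|\le n}C_g\Big\}$$
has probability at least $1-\eta$.

\emph{Step 1: $\widetilde\Omega_n$ embeds in $B_R$.} We remove the leaves of the finite tree of cells one at a time. Let $Q'$ be a leaf and $Q$ its parent. Use coordinates $(s,w)\in(-h,h)\times(0,h)^{N-1}$ on the union of $Q$, $Q'$ and their common facet, with $Q=\{s<0\}$. Let $\beta:\bR\to(-\infty,1)$ be an increasing diffeomorphism with $\beta(t)=t$ for $t\le0$, and put $\delta(w)=\frac h2\prod_k\sin(\pi w_k/h)$. The map
$$(s,w)\longmapsto\Big(\delta(w)\,\beta\big(1+s/\delta(w)\big)-\delta(w),\ w\Big)$$
is a smooth embedding into $Q$. It is the identity where $s\le-\delta(w)$, and hence near every point of the other open facets of $Q$. Extended by the identity, it embeds the tree of cells into the tree with $Q'$ removed. After finitely many steps only $Q_1$ is left, and we scale it into $B_R$.

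\emph{Step 2: placing the cells.} Let $o_g$ be the lattice point of $Q_g$. Choose distinct points $y_g\in B_R$, $|g|\le n$, with $y_1=0$ and $|y_g-f(g)|<\eta$. Since $N\ge2$, the diffeomorphisms of $B_R$ act transitively on ordered tuples of distinct points. So we may assume that the embedding sends $o_g$ to $y_g$.

In each $Q_g$, take the field $z\mapsto o_g-z$ and multiply it by a compactly supported cutoff equal to one on the convex hull of $C_g\cup\{o_g\}$. Its flow fixes $o_g$ and contracts $C_g$ to $o_g$. Precomposing with these flows for a long time, we obtain an embedding $\iota:\widetilde\Omega_n\to B_R$ with
$$\iota(o_1)=0,\qquad |\iota-f(g)|<2\eta\ \text{ on }C_g .$$

\emph{Step 3: the vector fields.} Lift each $W_i$ to $\widetilde\Omega_n$, and multiply it by a compactly supported smooth function equal to one near $C$. Push the result forward by $\iota$, whose image is open, and extend it by zero. This defines $V\in\cV_N$, supported in $B_R$. By the chain rule and local uniqueness, $Y^V=\iota(\widetilde Z)$ until $\widetilde Z$ leaves a neighbourhood of $C$. Hence $|Y^V_T-f(g(Z))|<2\eta$ on $E$. As $Y^V$ never leaves $B_R$, the $L^p$ error is at most $2\eta+2R\eta^{1/p}$.
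\end{proof}

\section{Signature reconstruction}\label{sec:rec}

\subsection{Bounded variation inputs}

\begin{thm}[Two dimensions suffice]\label{thm:main}
Let $d\ge1$, $N\ge2$ and $1\le p<\infty$. Let $X$ be a random path of bounded variation in $\bR^d$, and let $\Phi$ be an $\bR^N$-valued Borel map with $\Phi(S(X))\in L^p$. Put $y=\Phi(\one)$. Then for every $\eps>0$ there is $V\in\cV_N$ with
$$\big\|Y_T^{V,y}-\Phi(S(X))\big\|_{L^p}<\eps .$$
Without the integrability assumption, the approximation holds in probability.
\end{thm}

\begin{proof}
After translating the state space we may assume $y=0$. Apply Proposition \ref{prop:word} with $\chi_i(x)=\cos(ix)$, and then Proposition \ref{prop:store} to the system \eqref{eq:mux}. For the last assertion, truncate $\Phi$ first.
\end{proof}

No moment or regularity condition is placed on the law of $X$. This gives a theorem of Cram\'er--Wold type.

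\begin{cor}
Let $X$ and $X'$ be random paths of bounded variation in $\bR^d$. If $\bE\,Y_T^V(X)=\bE\,Y_T^V(X')$ for all $V\in\cV_2$, then $S(X)$ and $S(X')$ have the same law.
\end{cor}

\begin{proof}
Apply the theorem, with $p=1$, to the average of the two laws. It gives $\bE\,\Phi(S(X))=\bE\,\Phi(S(X'))$ for every bounded Borel $\Phi$ with $\Phi(\one)=0$, and so for every bounded Borel $\Phi$.
\end{proof}

\begin{rmk}
One planar trajectory can also carry all coordinates of $S^{\le n}(X)$ at once. Let $\Phi$ label the pieces of a fine finite partition of a large bounded set in the truncated tensor algebra. A continuous readout that is constant near each label then approximates $S^{\le n}(X)$ in probability. Moreover, by Lemma \ref{lem:stab}(ii) and \cite{LLPS}, approximation in probability persists if the $V_i$ are required to be networks with one hidden layer, of unrestricted width, and a given non-polynomial Lipschitz activation.
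\end{rmk}

We now show that one dimension is not enough, even with an arbitrary readout. Let $s,t,u$ be independent, with $s$ uniform on $\{\frac14,\frac12,\frac34\}$ and $t,u$ uniform on $[0,1]$. For $d\ge2$, let $X$ be the polygon with successive increments $se_1$, $te_2$, $ue_1$. Then $S^{(1,2)}(X)=st$.

\begin{thm}[One dimension does not suffice]\label{thm:scalar}
For this random path, all Lipschitz vector fields on $\bR$, all $y\in\bR$ and all Borel functions $\psi$,
$$\bE\big|S^{(1,2)}(X)-\psi(Y_T^{V,y})\big|^2>10^{-4}.$$
\end{thm}

\begin{proof}
Let $\alpha_r$ and $\beta_r$ be the flows of $V_1$ and $V_2$, so that $Y_T=\alpha_u\beta_t\alpha_s(y)$. The set $I=\{\alpha_r(y):\frac14\le r\le\frac34\}$ is an interval with endpoints $\alpha_{1/4}(y)$ and $\alpha_{3/4}(y)$. It contains $z=\alpha_{1/2}(y)$. We shall use that $\int_0^{1/2}(t-a)^2dt\ge\frac1{96}$ for all real $a$.

Suppose first that $\beta_\tau(z)=\alpha_{s'}(y)$ for some $\tau\in[0,\frac12]$ and $s'\in\{\frac14,\frac34\}$. For $t\le\frac12$, the parameters $(\frac12,t+\tau,u)$ and $(s',t,u)$ give the same $Y_T$, while their targets differ by $\frac\tau2\pm\frac t4$. The mean square error is therefore at least
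$$\frac13\cdot\frac12\int_0^{1/2}\Big(\frac\tau2\pm\frac t4\Big)^2dt\ge\frac1{9216}.$$

Otherwise $\beta_t(z)$ stays in $I$ for $t\le\frac12$, so $\beta_t(z)=\alpha_{r(t)}(y)$ with $r(t)\in[\frac14,\frac34]$. For $s=\frac12$ and such $t$ we have $Y_T=\alpha_v(y)$, where $v=r(t)+u$ covers $[\frac34,\frac54]$ as $u$ varies. The error is then at least
$$\frac13\int_{3/4}^{5/4}\int_0^{1/2}\Big(\frac t2-\psi(\alpha_v(y))\Big)^2dt\,dv\ge\frac1{2304}.$$
Both bounds exceed $10^{-4}$.
\end{proof}

\begin{rmk}\label{rmk:BU}
For $d\ge2$, Theorem \ref{thm:main} has no analogue for uniform approximation on compact sets, in any dimension $N$. For unit vectors $u,v\in\bR^{N+1}$, consider the polygon with increments $(1,u_0),\dots,(1,u_N),(1,v_0),\dots,(1,v_N)$. Its signature determines $(u,v)$. By the Borsuk--Ulam theorem, some pair $u,-u$ leads to the same hidden state halfway along. Taking $v=u$ shows that every readout of a single trajectory misses the target $u\cdot v$ by at least $1$ somewhere. We recover uniform approximation below by combining several trajectories.
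\end{rmk}

\subsection{Rougher inputs}

\begin{thm}[Young inputs]\label{thm:Young}
Let $X$ be a random path in $\bR^d$ with $X_t^1=t$ and with finite $q$-variation for some $q<2$. Let $N\ge2$ and $1\le p<\infty$. Then $\{Y_T^V:V\in\cV_N\}$ is dense in $L^p(\sigma(X);\bR^N)$.
\end{thm}

\begin{proof}
It suffices to approximate $\phi(X_{t_1},\dots,X_{t_n})$, with $\phi$ bounded and continuous. We merge the channels with random carriers. Take a smooth $\varphi$, supported in $(-1,1)$, with $\sum_{k\in\bZ}\varphi(\cdot-k)^2=1$. Put $\varphi_k(t)=\varphi(Mt-k)$ and $\chi_i=\sum_k\epsilon_{ik}\varphi_k$, where the $\epsilon_{ik}$ are independent uniform signs. Define
$$z_t=\sum_i\int_0^t\chi_i(s)\,dX^i_s,\qquad \widehat X^j_t=\int_0^t\chi_j(s)\,dz_s=\chi_j(t)z_t-\int_0^t\chi_j'(s)z_s\,ds .$$
Then
$$\widehat X_t^j-X_t^j=\sum_{i,k,l:\ (i,k)\ne(j,l)}\epsilon_{ik}\epsilon_{jl}\int_0^t\varphi_k\varphi_l\,dX^i .$$
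Only terms with $|k-l|\le1$ contribute. Integration by parts bounds each integral by $C\operatorname{osc}(X,I_k)$, where $I_k=[\frac{k-1}M,\frac{k+1}M]\cap[0,T]$. Distinct products of two signs are orthogonal, and each product occurs at most twice. Hence, for every path,
$$\bE_\epsilon|\widehat X_t-X_t|^2\le C\sum_k\operatorname{osc}(X,I_k)^2\le 2C\,\|X\|_{q\text{-var}}^q\max_k\operatorname{osc}(X,I_k)^{2-q}\longrightarrow0$$
as $M\to\infty$. By Fubini's theorem we can fix $M$ and the signs so that $\phi(\widehat X_{t_1},\dots,\widehat X_{t_n})$ is as close to the target in $L^p$ as we wish. This variable is a bounded function of $z$, continuous for the uniform norm on bounded measurable functions.

The path $Z_t=(t,z_t)$ solves a planar CDE driven by $X$. Its image has zero area, so for each $h<T$ we can fix a shift $\theta$ for which it is almost surely admissible. It crosses each vertical wall that it meets once, from left to right. Consequently
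$$g(Z)=\gamma_2^{n_0}\gamma_1\gamma_2^{n_1}\cdots\gamma_1\gamma_2^{n_m}\ne1 ,$$
and this word determines the $n_k$. The number $h(n_0+\dots+n_{k-1})$ is within $h$ of the value of $z$ at the $k$-th crossing time, which is deterministic. So $g(Z)$ determines a step function that converges uniformly to $z$ as $h\to0$. Substituting it for $z$ gives an approximation of the form $f(g(Z))$, and we may set $f(1)=0$. Proposition \ref{prop:store} completes the proof.
\end{proof}

The estimate above breaks down when $X$ has nonzero quadratic variation. The next theorem shows that the conclusion then changes too. Note that $|B_T|^2=2\sum_iS^{(i,i)}(B)$ is a linear function of the Stratonovich signature.

\begin{thm}[Brownian inputs]\label{thm:BM}
Let $B$ be a Brownian motion in $\bR^d$, $d\ge2$.
\begin{enumerate}
\item[(a)] If $N\ge d$ and $1\le p<\infty$, then $\{Y_T^V:V\in\cV_N\}$ is dense in $L^p(\sigma(B);\bR^N)$.
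\item[(b)] Let $N<d$, and let $dY=V_0(Y)\,dt+\sum_iV_i(Y)\circ dB^i$ in $\bR^N$, with deterministic $Y_0$ and smooth bounded fields with bounded derivatives. Then, for every Borel $\psi$,
$$\bE\big(|B_T|^2-\psi(Y_T)\big)^2\ge\Big(1-\frac Nd\Big)\operatorname{Var}\big(|B_T|^2\big).$$
Equality is attained with $Y=(B^1,\dots,B^N)$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (a)]
Let $Z$ be $B$ with zero coordinates appended, and let $\theta=(\frac12,\dots,\frac12)$. Planar Brownian motion does not hit points, so $Z$ is almost surely admissible. Let $d_F$ be the Fr\'echet distance, that is, the infimum of the uniform distance over increasing reparametrizations. We claim that
\begin{equation}\label{eq:Frechet}
d_F\big(\lambda(g(Z)),Z\big)\longrightarrow0\quad\text{in probability as }h\to0 .
\end{equation}

Let $1=g_0,g_1,\dots,g_k=g(Z)$ be the prefixes of the reduced word, and let $v_j$ be the endpoint of $\lambda(g_j)$. For $1\le j\le k$, let $\tau_j$ be the last time at which $\widetilde Z$ lies on the facet between $Q_{g_{j-1}}$ and $Q_{g_j}$. Put $\tau_0=0$ and $\tau_{k+1}=T$. Since facets separate $\widetilde\Omega$, these times increase. The lift lies in the closure of $Q_{g_j}$ at times $\tau_j$ and $\tau_{j+1}$. For $r>\tau_j$, the lattice word $g(r)$ of $Z|_{[0,r]}$, when defined, has $g_j$ as a prefix.

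Fix $\delta>0$. Choose a finite deterministic set of times $P$ such that, with probability at least $1-\delta$, the path oscillates by at most $\delta$ on each of the intervals into which $P$ divides $[0,T]$. For $r\in P$, let $x_r$ be the last vertex of $\lambda(g(r))$ at distance at least $\delta$ from $Z_r$, if there is one. It is determined by the path up to time $r$. Since $d\ge2$, points are polar. By the Markov property, the probability that $Z$ comes within $\sqrt N h$ of $x_r$ during $[r,T]$ therefore tends to zero with $h$. Suppose that this happens for no $r\in P$, and that the oscillation bound holds.

Let $r\in P\cap(\tau_j,\tau_{j+1})$. If $|Z_r-v_j|\ge\delta$, then $x_r$ exists and belongs to a prefix of $g(r)$ that extends $g_j$. Between times $r$ and $\tau_{j+1}$ the lift travels from $Q_{g(r)}$ to the closure of $Q_{g_j}$. It must then meet the closed cell of that prefix, which we have excluded. Thus $|Z_r-v_j|<\delta$. It follows that $|Z_t-v_j|\le2\delta+\sqrt Nh$ on $[\tau_j,\tau_{j+1}]$, for every $j$. This proves \eqref{eq:Frechet}.

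Next, the Brownian path is a function of the unparametrized curve; compare \cite{CLPT}. Let $n_m(t)$ count the successive displacements of size $2^{-m}$ that $B^1$ has completed by time $t$. Their durations are independent, with mean $4^{-m}$ and variance $O(16^{-m})$. Chebyshev's inequality, the Borel--Cantelli lemma and monotonicity give $4^{-m}n_m(t)\to t$ for all $t$, almost surely. A path with this property is constant on no interval. Two such paths at Fr\'echet distance zero thus differ by an increasing homeomorphism of $[0,T]$, and the counts force it to be the identity.

By the Lusin--Souslin theorem, $B$ is therefore almost surely a Borel function of the class of $Z$ in the separable metric space defined by $d_F$. Hence every target is an $L^p$-limit of variables $\phi(Z)$, with $\phi$ bounded and $d_F$-continuous. We can require $\phi$ to vanish at the constant curve, which has probability zero. By \eqref{eq:Frechet}, $\phi(\lambda(g(Z)))\to\phi(Z)$ in $L^p$. Apply Proposition \ref{prop:store} with $f=\phi\circ\lambda$.
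\end{proof}

\begin{proof}[Proof of (b)]
Write the equation in It\^o form as $dY=b(Y)\,dt+V(Y)\,dB$, where $V$ is an $N\times d$ matrix. Let $\Pi(y)$ be the orthogonal projection onto $\ker V(y)$. Its rank is at least $d-N$. By L\'evy's characterization,
$$B'_t=\int_0^t\big(I-2\Pi(Y_s)\big)\,dB_s$$
is a Brownian motion. We have $V(Y)\,dB'=V(Y)\,dB$, so by strong uniqueness $(B',Y)$ and $(B,Y)$ have the same law. For every Borel $\zeta:\bR^N\to\bR^d$ it follows that
\begin{equation}\label{eq:refl}
\bE|B_t-\zeta(Y_t)|^2\ge\tfrac14\,\bE|B_t-B'_t|^2=\bE\int_0^t\operatorname{tr}\Pi(Y_s)\,ds\ge(d-N)t .
\end{equation}

By density in $L^2(\operatorname{Law}(Y_T))$, we may assume that $\psi$ is smooth with compact support. Let $P_t$ be the transition semigroup of $Y$. It\^o's formula gives
$$\psi(Y_T)=\bE\psi(Y_T)+2\int_0^T\zeta_t(Y_t)\cdot dB_t,\qquad |B_T|^2=Td+2\int_0^TB_t\cdot dB_t ,$$
where $\zeta_t=\frac12V^\top\nabla P_{T-t}\psi$. By It\^o's isometry and \eqref{eq:refl}, the mean square error is at least $4\int_0^T(d-N)t\,dt=2(d-N)T^2$. The variance of $|B_T|^2$ is $2dT^2$. Equality holds for $Y=(B^1,\dots,B^N)$ and $\psi(y)=|y|^2+(d-N)T$.
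\end{proof}

\subsection{One random equation with varying initial values}

From now on all inputs have bounded variation. The fields of Theorem \ref{thm:main} depend on the target. With random fields, this dependence can be moved into the initial value.

\begin{thm}[Gaussian vector fields]\label{thm:Gauss}
Let $N\ge2$. Let the $dN$ components of $V_1,\dots,V_d$ be independent centred Gaussian fields on $\bR^N$ with covariance $e^{-|x-x'|^2/2}$. Almost every realization $V$ has the following two properties.
\begin{enumerate}
\item[(a)] For every law of a bounded variation path $X$, and every $\bR^N$-valued Borel map $\Phi$ with $\Phi(\one)=0$, there are initial values $y_n$ with $Y_T^{V,y_n}-y_n\to\Phi(S(X))$ in probability.
\item[(b)] For every nonempty open $U\subset\bR^N$, the first coordinates of $Y_T^{V,y}$, $y\in U$, form an exhaustive family.
\end{enumerate}
\end{thm}

\begin{proof}
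Each component can be written as $e^{-|x|^2/2}\sum_\alpha\xi_\alpha x^\alpha/\sqrt{\alpha!}$, with independent standard normal $\xi_\alpha$. It is thus almost surely entire, and its law has full support in $C^\infty(\bR^N)$. Its supremum over a unit cube has all moments, so by stationarity and the Borel--Cantelli lemma it has at most linear growth. The covariance tends to zero at infinity, so translation by $e_1$ is ergodic. Applying the ergodic theorem to a countable base of open sets, we see that the translates $V(y+\cdot)$ are almost surely dense in $C^\infty$. Fix a realization with all these properties.

Given $W\in\cV_N$, choose $y_n$ with $V(y_n+\cdot)\to W$. By Lemma \ref{lem:stab}(ii),
\begin{equation}\label{eq:transl}
Y_T^{V,y_n}-y_n\longrightarrow Y_T^W\quad\text{uniformly on sets of bounded length.}
\end{equation}
Together with Theorem \ref{thm:main}, this gives (a).

For (b), let $\mu\ne0$ be as in \eqref{eq:dual}. By Lemma \ref{lem:stab}(iii), it annihilates the first coordinate of $Y_T^{V,y}$ for all $y\in\bR^N$. By \eqref{eq:transl}, it annihilates the first coordinate of $Y_T^W$ for all $W\in\cV_N$. By Theorem \ref{thm:main}, applied to the law $|\mu|/|\mu|(K)$, these functionals approximate $S^w$ in $L^1(|\mu|)$. Hence $\int S^w d\mu=0$.
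\end{proof}

\subsection{Randomized signatures of depth one}

Let $Y^{A,b}$ be the solution from $0$ of \eqref{eq:CDE} with $V_i(y)=\sigma(A_iy+b_i)$, where $\sigma$ acts entrywise. For given $N$ and $d$, these equations have finitely many parameters.

\begin{thm}[Fixed size, varying weights]\label{thm:neural}
Let $\sigma:\bR\to\bR$ be real analytic, globally Lipschitz and not affine. Let $N\ge256$ and $d\ge1$.
\begin{enumerate}
\item[(a)] For every random path $X$ of bounded variation and every real Borel function $\Phi$, the variable $\Phi(S(X))$ is a limit in probability of variables $\ell(Y_T^{A,b})$, with $\ell$ affine.
\item[(b)] Let $(A^{(n)},b^{(n)})_{n\ge1}$ be independent samples from an absolutely continuous law. Almost surely, the coordinates of the vectors $Y_T^{A^{(n)},b^{(n)}}$ form an exhaustive family.
\end{enumerate}
\end{thm}

\begin{proof}
The function $\sigma$ is not a polynomial, so there is a point $t_0$ at which none of its derivatives vanishes. By a Vandermonde argument on Taylor coefficients, the functions $v\mapsto\sigma^{(4)}(t_0+jv)$, $j=1,\dots,d$, are linearly independent near $0$. We may therefore use
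$$\chi_j(x)=\sigma^{(4)}(t_0+j\cos x)$$
in Proposition \ref{prop:word}. It remains to approximate $f(g(Z))$, where $Z=Z^c=(x,z)$ is almost surely admissible and $|f|<R$.

\emph{Step 1: turning the word into a number.} Let $\rho(v)=C_\kappa\exp(\kappa\cos(2\pi v/h))$, normalized to have integral one over a period. Put $\rho_1=\rho(x-h\theta_1)$ and $\rho_2=\rho(z-h\theta_2)$, and solve
\begin{equation}\label{eq:Sanov}
d\xi=2\eta\rho_1\,dx,\qquad d\eta=2\xi\rho_2\,dz,\qquad(\xi_0,\eta_0)=(1,\sqrt2).
\end{equation}
Fix an admissible path. The times at which it lies on a vertical wall and those at which it lies on a horizontal wall form disjoint compact sets. So $[0,T]$ splits into finitely many closed intervals, with endpoints outside both sets, each of which meets at most one of them.

Consider an interval on which $z$ avoids the walls, and let $\kappa\to\infty$. Then $\rho_2\to0$ uniformly. The primitive $\bar x=\int\rho_1\,dx$, started at the left endpoint, is a function of $x$ and is bounded uniformly in $\kappa$. Its final value tends to the signed number $n$ of walls crossed. The pair $(\xi-2\bar x\eta,\eta)$ solves a linear equation with bounded coefficients driven by $\rho_2\,dz$, so its solution operator tends to the identity. The solution operator of \eqref{eq:Sanov} on this interval therefore tends to $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)^n$. The other intervals give powers of the transposed matrix.

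These two matrices generate a free group \cite{Sanov}. Hence the solution operator on $[0,T]$ tends to an integer matrix $(m_{kl})$ that depends only on $g(Z)$ and determines it. Thus $\xi_T+\sqrt3\,\eta_T\to m_{g(Z)}$, where the algebraic numbers
$$m_g=m_{11}+m_{12}\sqrt2+m_{21}\sqrt3+m_{22}\sqrt6,\qquad g\in\bF,$$
are pairwise distinct.

\emph{Step 2: the table.} By the Lindemann--Weierstrass theorem, the numbers $e^{m_g}$ are linearly independent over $\mathbb Q$. Take a finite set of words that contains $g(Z)$ with probability close to one. Kronecker's theorem gives $r\in\bR$ such that $R\cos(re^{m_g})$ is close to $f(g)$ on this set. Fix $r$, then take $\kappa$ large, and put $E=\exp(\xi+\sqrt3\,\eta)$. The bounded variable $R\cos(rE_T)$ is then as close to $f(g(Z))$ in $L^1$ as we wish.

\emph{Step 3: a closed system.} Let $u\in\bR^{13}$ consist of the following variables:
\begin{itemize}
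\item the cosine and the sine of each of $x$, $\ 2\pi(x/h-\theta_1)$ and $2\pi(z/h-\theta_2)$;
\item $\rho_1,\rho_2,\xi,\eta$;
\item $E,\cos(rE),\sin(rE)$.
\end{itemize}
By a \emph{term} we mean a constant times a monomial of degree at most four in $u$, times $dx$ or $dz$. The differential of each of the first ten variables is one term. The differential of each of the last three is a sum of two terms; for instance,
$$d\cos(rE)=-2r\sin(rE)\,E\,\eta\,\rho_1\,dx-2\sqrt3\,r\sin(rE)\,E\,\xi\,\rho_2\,dz .$$
There are sixteen terms in all. By \eqref{eq:mux}, the coefficient of $dX^i$ in a term has the form $\ell_1\ell_2\ell_3\ell_4\,\sigma^{(4)}(\ell_0)$, with affine functions $\ell_k$ of $u$. Here $\ell_0=t_0$ for a $dx$ term and $\ell_0=t_0+i\cos x$ for a $dz$ term. So $u$ solves a smooth CDE driven by $X$, and its trajectories are bounded on sets of bounded length.

\emph{Step 4: the network.} Locally uniformly in $u$,
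$$\ell_1\ell_2\ell_3\ell_4\,\sigma^{(4)}(\ell_0)=\lim_{\delta\to0}\frac1{(2\delta)^4}\sum_{\epsilon\in\{\pm1\}^4}\epsilon_1\epsilon_2\epsilon_3\epsilon_4\ \sigma\Big(\ell_0+\delta\sum_{k=1}^4\epsilon_k\ell_k\Big).$$
Assign sixteen neurons to each term. The outer coefficients do not depend on $i$. The vector fields of $u$ are therefore locally uniform limits of fields $C\sigma(H_iu+k_i)$, with a matrix $C\in\bR^{13\times N}$ common to all $i$. Columns of $C$ beyond the first $256$ are zero.

Put $A_i=H_iC$ and $b_i=H_iu_0+k_i$. Then $u_0+CY^{A,b}$ solves the CDE with the fields $C\sigma(H_iu+k_i)$. By Lemma \ref{lem:stab}(ii), affine functions of $Y_T^{A,b}$ converge to $R\cos(rE_T)$ as $\delta\to0$, uniformly on sets of bounded length. This proves (a). It also gives approximation in $L^1$ when $\len X$ and the target are bounded.

For (b), the samples are almost surely dense in the support of their law, which has positive Lebesgue measure. Let $\mu$ be as in \eqref{eq:dual}. The analytic map $(A,b)\mapsto\int Y_T^{A,b}d\mu$ vanishes on that support, and so vanishes everywhere. Approximating $S^w$ in $L^1(|\mu|)$ gives $\int S^wd\mu=0$.
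\end{proof}

The theorem covers $\tanh$, the logistic function, $\sin$ and softplus. We have not tried to optimize the number $256$.

\subsection{Signature reconstruction on Lie groups}

Let $G$ be a Lie group, or any smooth manifold, of dimension $N$, and let $V_1,\dots,V_d$ be smooth compactly supported vector fields on $G$. As in \cite[Theorem 4.2]{GMT}, we observe the solutions for the rescaled fields $rV_i$. Call $V$ \emph{differentially independent} in a chart $(U,x)$ if no nonzero real polynomial in its $dN$ coefficient functions and finitely many of their partial derivatives vanishes identically on $U$.

Such fields exist on every $G$. The fields of Theorem \ref{thm:Gauss} are analytic and have dense translates, so they are differentially independent on every open set. They can be cut off and placed in a chart.

\begin{thm}[Reconstruction on $G$]\label{thm:Lie}
Let $N\ge2$, let $V$ be differentially independent in $(U,x)$, and let $\psi\in C^\infty(G)$ agree with $x^1$ on $U$. Then for every $r_0>0$ the family $\{\psi(Y_T^{rV,y}):y\in U,\ |r|<r_0\}$ is exhaustive.
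\end{thm}

\begin{proof}
Let $\mu$ be as in \eqref{eq:dual}, and write $V_w=V_{w_1}\cdots V_{w_m}$. For each $n$, uniformly on $K$,
$$\psi(Y_T^{rV,y})=\psi(y)+\sum_{m=1}^nr^m\sum_{|w|=m}V_w\psi(y)\,S^w+O(r^{n+1}).$$
Hence, for every $m\ge1$,
\begin{equation}\label{eq:ident}
\sum_{|w|=m}\Big(\int S^wd\mu\Big)V_wx^1=0\quad\text{on }U .
\end{equation}
The left side is a polynomial in the coefficients of $V$ and their derivatives. By differential independence it is the zero polynomial. Thus \eqref{eq:ident} holds with $V$ replaced by any smooth fields $W$ on $\bR^N$.

Let $W$ be a Gaussian mollification of an element of $\cV_N$. By Lemma \ref{lem:stab}(iii), the first coordinate of $\int Y_T^{rW}d\mu$ is analytic in $r\in\bR$. Its Taylor series at $0$ vanishes, so it vanishes at $r=1$. By Lemma \ref{lem:stab}(ii) the same is true for every $W\in\cV_N$. Theorem \ref{thm:main} in $L^1(|\mu|)$ now gives $\int S^wd\mu=0$.
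\end{proof}

\begin{rmk}
This explains how our results coexist with the polynomial identities discussed in \cite{GMT}. For $d\ge2$ and large $m$, there are nonzero tensors $(c_w)_{|w|=m}$ with $\sum_wc_wV_w=0$ for all planar vector fields. The proof shows that a signed measure on a compact set of paths of bounded length cannot have such identities as its expected signature at every level, unless all levels vanish. The identities obstruct reconstruction of a level from the Taylor coefficient of the same order. They do not obstruct approximation using all orders together.
\end{rmk}

\section{Further perspectives}

\begin{itemize}
\item \textbf{Rates.} Our results are qualitative. The number of cells in Proposition \ref{prop:store} is exponential in the word length, and the vector fields may have very large derivatives. It would be useful to know the optimal trade-off between hidden dimension, Lipschitz constant and accuracy.
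\item \textbf{Linear combinations in dimension one.} Theorem \ref{thm:scalar} concerns a single trajectory. We do not know whether the family of all scalar CDEs is exhaustive, and so whether $N\ge2$ is necessary in Theorems \ref{thm:Gauss}(b) and \ref{thm:Lie}.
\item \textbf{Frozen networks.} Theorem \ref{thm:Gauss} fixes the vector fields, while Theorem \ref{thm:neural} fixes the architecture and varies the weights. Our arguments do not decide whether the initial values of one frozen $\tanh$ network give an exhaustive family.
\item \textbf{Below Brownian regularity.} For time-augmented fractional Brownian motion with $d\ge3$ noise components, dimension two suffices when $H>1/2$, and dimension $d$ is needed when $H=1/2$. We leave the threshold for $1/4<H<1/2$ open.
\end{itemize}

\end{document}
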